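# PAC Reinforcement Learning with an Imperfect Model in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can replace most real experience even if it is badly wrong in a few places. Jiang (2018) showed that with $k$ unknown wrong state-action pairs and horizon $H$, a learner needs only $\tilde O(k^2H^4/\epsilon^3)$ real episodes, however large the environment is. That learner returns to the environment after every repair, and it was left open how much of this alternation is necessary. We obtain the same guarantee, with a smaller episode bound, in $\tilde O(\min\{k,\Lambda/\epsilon\})$ rounds of data collection. Here $\Lambda\le 2^H$ measures how far repairs can divert a single good policy. For fixed $H$ and $\epsilon$, the number of rounds drops from linear to *logarithmic* in $k$, and the number of episodes drops from quadratic to nearly linear. We prove that the round bound is optimal up to logarithmic factors whenever $\Lambda$ is polynomial in $H$. We also prove that, in general, neither the factor $1/\epsilon$ nor an exponential dependence on $H$ can be removed.

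## 1 Introduction

Training in a simulator is attractive when real data are expensive. Part of that expense is paid per trajectory. Another part is paid each time an experiment is designed, approved and run, and parallel hardware does not reduce it. We would therefore like to correct a simulator with few real episodes, collected in few rounds.

Jiang (2018) studied the first cost for a simulator that is accurate outside an unknown set of $k$ state-action pairs. His main result, Theorem 1 of that paper, competes with the smallest optimal value among all partial repairs of the simulator, and its sample complexity does not involve the numbers of states and actions. The analysis allows $\tilde O(kH/\epsilon)$ alternations between planning and data collection. He also showed that data collected without consulting the simulator are insufficient, and posed the gap between these two results as an open question.

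One might expect about $k$ rounds to be necessary, because each repair can expose a new error. We show that this happens only while $k$ is small compared with $\Lambda/\epsilon$, where $\Lambda$ is the *footprint* of one good policy (Sec. 4). Beyond that point, errors can be repaired in parallel.

| | Rounds | Episodes |
|---|---|---|
| Jiang (2018), Theorem 1 | $\tilde O(kH/\epsilon)$ alternations | $\tilde O(k^2H^4/\epsilon^3)$ |
| Sec. 5, used when $k\ge\Lambda/\epsilon$ | $O\big((\Lambda/\epsilon)\log(2kH/\epsilon)\big)$ | $\tilde O(k\Lambda H^3/\epsilon^4)$ |
| Sec. 6, used when $k<\Lambda/\epsilon$ | $\tilde O(k)$ | $\tilde O(kH/\epsilon^2)$ |
| Lower bound (Sec. 7), $2H\le\Lambda\le\mathrm{poly}(H)$ | $\tilde\Omega(\min\{k,\Lambda/\epsilon\})$ | any polynomial |

The main contributions are the parallel algorithm of Sec. 5 and the lower bound of Sec. 7. The algorithm of Sec. 6 uses more standard tools and covers the remaining regime.

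## 2 Preliminaries

The environment is an episodic MDP $M=(\mathcal S,\mathcal A,P,R,H,\mu)$. Its state and action spaces are finite and of unrestricted size. States are divided into levels $1,\dots,H$, and every transition advances one level. Level $H$ is followed by a terminal state at which all value functions vanish. Rewards are nonnegative, and $\sum_hR(x_h)\le1$ for any choice of one state-action pair $x_h$ from each level.

For a pair $x$ and a function $f$ on states, write $Pf(x)=\mathbb E_{s'\sim P(x)}f(s')$ and $f(\mu)=\mathbb E_{s\sim\mu}f(s)$. A policy is a map $\pi:\mathcal S\to\mathcal A$. Its value is $v^\pi_M$, its probability of visiting $x$ is $\eta^\pi_M(x)$, and $v^\star_M=\max_\pi v_M^\pi$. The notation $\tilde O$ hides polylogarithmic factors in $k,H,1/\epsilon,1/\delta$ and the number of rounds. It never hides $|\mathcal S|$ or $|\mathcal A|$.

We use Azuma's inequality in the following form. Suppose that, given the past, the $l$-th term of a sum lies in an interval of fixed length $w_l$. Then the sum exceeds the sum of its conditional means by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_lw_l^2)$.

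## 3 Problem formulation

**Wrong pairs.** Fix $\epsilon,\delta\in(0,1)$. The learner knows a model $\widehat M=(\mathcal S,\mathcal A,\widehat P,R,H,\mu)$. We keep Jiang's threshold $\xi=\epsilon/(10H^2)$. A pair $x$ is *wrong* if $\|P(x)-\widehat P(x)\|_{TV}>\xi$, and *correct* otherwise. The set $\mathcal X$ of wrong pairs is unknown, and the learner is given an integer $k\ge\max\{1,|\mathcal X|\}$.

**Protocol.** In one *round*, the learner submits a list of policies, with repetitions allowed. Each is run for one episode in $M$, and then all trajectories are revealed. Computation between rounds is free.

**Goal.** For $X\subseteq\mathcal X$, let $\widehat M_X$ be the model whose kernel $\widehat P_X$ equals $P$ on $X$ and $\widehat P$ elsewhere. As in Jiang's Theorem 1, the learner should return, with probability at least $1-\delta$, a policy of real value at least $\underline v-\epsilon$, where

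$$\underline v:=\min_{X\subseteq\mathcal X}v^\star_{\widehat M_X}.\tag{1}$$

## 4 What makes alternation necessary

**Understand the hard instances.** Suppose that $k+1$ actions look equally good in the model and $k$ of them fail in reality. Playing one policy per round takes $\Omega(k)$ rounds, yet one round suffices if we try all the actions together. So many errors need not mean many rounds.

The situation changes when there are too many promising policies to try and they overlap. One error can then rule out half of the candidates, and the next error may lie on too few of them to be found before the first is known. We will see that the length of such a chain is limited by the number of pairs that a good policy depends on, weighted by their probabilities. Because of the minimum in Eq. (1), we must count the pairs it uses in *any* partial repair.

**The footprint.** It is convenient to compare against policies that may quit early.

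**Definition 1.** A *target* $\sigma=(\pi,\mathcal Y)$ follows $\pi$ and quits after collecting the reward of a pair in $\mathcal Y\subseteq\mathcal S\times\mathcal A$. Let $v_X^\sigma$ and $\eta_X^\sigma$ be its value and visit probabilities in $\widehat M_X$. Define

$$\underline v^\sigma=\min_{X\subseteq\mathcal X}v_X^\sigma,\qquad \bar\eta^\sigma(x)=\max_{X\subseteq\mathcal X}\eta^\sigma_X(x),\qquad \Lambda(\sigma)=\sum_x\bar\eta^\sigma(x).$$

The *footprint* of the instance is $\Lambda^\star=\min\{\Lambda(\sigma):\underline v^\sigma=\underline v\}$.

This minimum is over a nonempty set, by robust dynamic programming (Iyengar 2005). Let $\underline V(s)=\max_a\underline Q(s,a)$, where $\underline Q=R+\min\{P\underline V,\widehat P\underline V\}$ on wrong pairs and $\underline Q=R+\widehat P\underline V$ on correct ones.

**Fact 1.** *$\underline V(\mu)=\underline v$, and the greedy policy of $\underline Q$, with $\mathcal Y=\emptyset$, has $\underline v^\sigma=\underline v$.*

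*Proof.* By backward induction, the greedy policy has value at least $\underline V$ in every $\widehat M_X$. Also, $\underline V$ is the optimal value function of $\widehat M_X$ for $X=\{x\in\mathcal X:P\underline V(x)<\widehat P\underline V(x)\}$. □

**Fact 2.** *$\Lambda(\sigma)\le\min\big\{2^H,\ H\big(1+\sum_{x\in\mathcal X\setminus\mathcal Y}\bar\eta^\sigma(x)\big)\big\}$.*

*Proof.* Let $m_h$ be the sum of $\bar\eta^\sigma$ over level $h$, so $m_1=1$. We have $\widehat P_X(s'|x)\le\widehat P(s'|x)+\mathbf 1\{x\in\mathcal X\}P(s'|x)$. Hence $m_{h+1}-m_h$ is at most the sum of $\bar\eta^\sigma$ over the level-$h$ pairs of $\mathcal X\setminus\mathcal Y$, which is itself at most $m_h$. Both bounds follow. □

Only errors that the target itself can meet contribute to its footprint. We can now state the main result.

**Theorem 1.** *For every $\Lambda\ge1$ there is a learner that uses*

$$O\Big(\min\Big\{k,\frac\Lambda\epsilon\Big\}\log\frac{2kH}{\epsilon\delta}\Big)\ \text{rounds}\qquad\text{and}\qquad\tilde O\Big(\frac{kH^3}{\epsilon^3}\min\Big\{k,\frac\Lambda\epsilon\Big\}\Big)\ \text{episodes},$$

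*and that, whenever $\Lambda^\star\le\Lambda$, returns with probability at least $1-\delta$ a policy $\hat\pi$ with $v_M^{\hat\pi}\ge\underline v-\epsilon$.*

The choice $\Lambda=2^H$ is always valid, so no assumption has been added to Jiang's. Theorem 1 follows from Theorem 2 when $k\ge\Lambda/\epsilon$, and from Theorem 3 otherwise.

## 5 Repair many pairs at once

A useful round must not stake too many episodes on one untested pair, since a single error would then waste them all. Algorithm 1 builds its list of policies one at a time and *rehearses* each by simulating one trajectory. A counter $g(x)$ records the rehearsal visits to $x$. When the counter reaches its quota, normally twice its value at the start of the round, $x$ is *closed* for the rest of that round. Later policies must plan around it. Each pair can be closed in only logarithmically many rounds, so closures cost any fixed target little.

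Rehearsals cannot rely on $\widehat M$ alone, because wrong pairs send real trajectories to unforeseen places. Nor can we estimate $P(x)$, whose support may be huge. Instead, the first $n_0$ visits to $x$ use the model, and every later visit consumes one stored real successor from a queue $\mathcal D_x$. Running each policy several times in $M$ refills the queues.

The planner maintains a cap $c(x)$ on each action value. With closed set $C_i$, plan $i$ is computed by backward induction:

$$Q_i(x)=\begin{cases}0,&x\in C_i,\\ \min\{c(x),\,R(x)+\widehat PV_i(x)\},&x\notin C_i,\end{cases}\qquad V_i(s)=\max_aQ_i(s,a).\tag{2}$$

The policy $\pi_i$ is greedy for $Q_i$. Given $T\ge1$ and a sufficiently large absolute constant $C_0$, set

$$L=\Big\lceil C_0\log\frac{2kHT}{\epsilon\delta}\Big\rceil,\quad\theta=\frac{\epsilon}{100H},\quad\alpha=\frac{\theta^2}L,\quad B=\Big\lceil\frac{100k}{\alpha\epsilon}\Big\rceil,\quad n_0=8L,\quad n=BT.$$

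**Algorithm 1** REHEARSE$(\widehat M,T)$

```
 1: g(x) ← 0 and D_x ← empty queue, for all x.
 2: for t = 1, ..., T do
 3:     u(x) ← 1, c(x) ← 1, quota(x) ← max{n0, 2g(x)}, for all x.
 4:     for i = (t−1)B+1, ..., tB do
 5:         C_i ← {x : g(x) = quota(x)}. Compute V_i and π_i by Eq. (2).
 6:         Draw s ~ μ.
 7:         while s is not terminal and x := (s, π_i(s)) is not in C_i do
 8:             g(x) ← g(x) + 1.                            // a visit
 9:             if g(x) ≤ n0 then draw s' from the model at x
10:             else if D_x is nonempty then remove its first element s'
11:             else abort this rehearsal.
12:             u(x) ← (1−α)u(x) + α(R(x) + V_i(s')).
13:             c(x) ← min{c(x), u(x) + θ}.  s ← s'.
14:     One round: for each of these B policies and each level h, run 8
        episodes in M. From each, append s_{h+1} to the queue of (s_h, a_h)
        and discard the rest of the episode.
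15: One more round: sample ⌈20L/ε⌉ of the n policies uniformly with
    replacement, run each ⌈800L/ε²⌉ times, and return the empirically best.
```

**Theorem 2.** *Let $J=\log_2(10^6kH^2/\epsilon^3)$. Algorithm 1 uses $T+1$ rounds and $\tilde O(kH^3T/\epsilon^3)$ episodes. With probability at least $1-\delta$, its output satisfies*

$$v_M^{\hat\pi}\ \ge\ \underline v^\sigma-\frac{3\epsilon}4-\frac{J\Lambda(\sigma)}T\qquad\text{for all targets }\sigma.$$

*In particular, if $\Lambda^\star\le\Lambda$, then $T=\lceil4J\Lambda/\epsilon\rceil$ gives $v_M^{\hat\pi}\ge\underline v-\epsilon$.*

For the proof, we generate the randomness in a convenient order. Each real episode on Line 14 contributes only one transition, and its successor is not examined until it leaves the queue. The following process therefore has the same law as the algorithm.

1. Immediately after rehearsal $i$, draw the $8H$ pairs at which the real episodes of $\pi_i$ will be recorded.
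2. At the end of the round, put blank tokens in the queues of those pairs.
3. When a token is removed from $\mathcal D_x$, draw a fresh successor from $P(x)$.

Conditional expectations below refer to this order. Every *draw* on Line 9 or 10 is then fresh from $\widehat P(x)$ or $P(x)$, and the past determines which.

In union bounds we identify a pair by the rehearsal and level at which it is first visited, and make statements only about subsequent randomness. This costs a factor $nH$ in place of $|\mathcal S||\mathcal A|$. The device is from Jiang (2018, Appendix E).

**Definition 2.** A draw from a queue is *faithful*. A model draw at a wrong pair is not. A model draw $s'$ at a correct pair $x$ is declared faithful with probability $\min\{1,P(s'|x)/\widehat P(s'|x)\}$, using a coin that exists only in the analysis. A visit is *genuine* if all earlier draws in its rehearsal were faithful. Let $U$ be the number of rehearsals that contain an unfaithful draw.

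A draw at a correct pair is unfaithful with probability at most $\xi$. Any draw at $x$ is both faithful and equal to $s'$ with probability at most $P(s'|x)$. Induction over levels gives

$$\mathbb P[\text{rehearsal }i\text{ makes a genuine visit to }x\mid\text{past}]\le\eta_M^{\pi_i}(x).\tag{3}$$

We need three lemmas, which are proved in Appendices A and B.

**Lemma 1.** *Each pair is closed in at most $J$ rounds.*

**Lemma 2.** *With probability at least $1-nHBe^{-L}$, for all plans $i$ and targets $\sigma$,*

$$V_i(\mu)\ge\underline v^\sigma-H\xi-\sum_{x\in C_i}\bar\eta^\sigma(x).$$

**Lemma 3.** *With probability at least $1-nHe^{-L}$, at most $4(H-1)U$ rehearsals are aborted.*

*Proof of Theorem 2.* The algorithm uses $8Hn+O(L^2/\epsilon^3)$ episodes, which is the stated bound. Assume the events of Lemmas 2 and 3. By Lemmas 1 and 2,

$$\frac1n\sum_iV_i(\mu)\ge\underline v^\sigma-\frac\epsilon{10}-\frac{J\Lambda(\sigma)}T.\tag{4}$$

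We next show that the planned values are nearly attained in $M$. Each of the three uses of Azuma's inequality below fails with probability at most $e^{-L}$.

Give a draw $(x,s')$ in rehearsal $i$ the residual $\rho=Q_i(x)-R(x)-V_i(s')$. Let $s_1^i$ be the initial state of that rehearsal, and let $\mathrm{ret}_i$ be the sum of $R(x)$ over its draws. By telescoping, $V_i(s_1^i)-\mathrm{ret}_i$ equals the sum of its residuals plus the value $V_i$ of its last state. That last value is zero if the rehearsal reaches the terminal state or a closed pair. It is at most one if the rehearsal is aborted.

Let $\mathrm{gen}_i$ be the reward summed over the genuine visits of rehearsal $i$. By Eq. (3), its conditional mean is at most $v_M^{\pi_i}$. Moreover, $\sum_i\mathrm{ret}_i\le\sum_i\mathrm{gen}_i+U$. Applying Azuma's inequality to $V_i(s_1^i)-\mathrm{gen}_i$, and then Lemma 3, we obtain

$$\sum_i\big(V_i(\mu)-v_M^{\pi_i}\big)\le\sum_{\text{draws}}\rho+4HU+\sqrt{2nL}.\tag{5}$$

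*Wrong pairs.* A pair is visited at most once per rehearsal, so $Q_i(x)\le c(x)\le u(x)+\theta$ just before its update. Line 12 then gives

$$\rho\le\theta+\frac{u_{\rm old}(x)-u_{\rm new}(x)}\alpha.$$

Within a round these differences telescope, and $u$ starts at one and stays nonnegative. The residuals at wrong pairs therefore sum to at most $\theta Hn+kT/\alpha$.

*Correct pairs.* Here $\rho\le\widehat PV_i(x)-V_i(s')$. The right side has conditional mean at most $\xi$ and lies in an interval of length one. By Azuma's inequality, these residuals sum to at most $\xi Hn+\sqrt{HnL}$.

*Unfaithful rehearsals.* There are at most $kn_0$ model draws at wrong pairs in the entire run. Each rehearsal has an unfaithful draw at a correct pair with conditional probability at most $\xi H$. By Azuma's inequality, $U\le kn_0+\xi Hn+\sqrt{nL}$.

Substitute these bounds into Eq. (5) and use $n\ge10^6kH^2L/\epsilon^3$:

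$$\frac1n\sum_i\big(V_i(\mu)-v_M^{\pi_i}\big)\le\theta H+\frac k{\alpha B}+5\xi H^2+\frac{32HkL}n+7H\sqrt{\frac Ln}\le0.53\,\epsilon.\tag{6}$$

Finally, let $\bar v=\frac1n\sum_iv_M^{\pi_i}$. Values lie in $[0,1]$, so at least an $\epsilon/20$ fraction of the policies have value at least $\bar v-\epsilon/20$. Line 15 misses all of these with probability at most $e^{-L}$. Each of its estimates is accurate to $\epsilon/40$ except with probability $2e^{-L}$. Hence $v_M^{\hat\pi}\ge\bar v-\epsilon/10$, and Eqs. (4) and (6) give the claimed value.

The total failure probability is $e^{-L}$ times a fixed polynomial in $k,H,T,L,1/\epsilon$. It is at most $\delta$ when $C_0$ is large enough. □

Theorem 2 also covers the weaker benchmark that Jiang uses for models that cannot be edited. This is the optimal value $v_{\rm pen}$ of the model in which episodes end after any wrong pair. It is attained by a target with $\mathcal Y=\mathcal X$, which has $\Lambda(\sigma)\le H$ by Fact 2. With our threshold $\xi$, the value $v_{\rm pen}-\epsilon$ is therefore always reachable in $O(HJ/\epsilon)$ rounds.

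## 6 What if the footprint is large?

When $k<\Lambda/\epsilon$, we can afford a few rounds for each wrong pair. Algorithm 2 trusts the model at a pair until that pair is *flagged* for persistently overestimating the next value. It replans only when it learns substantially more about a flagged pair.

Let $m(x)$ be the number of processed visits to $x$, and let $\bar m=\bar m(x)$ be the largest power of two not exceeding it. Let $P_m(x)$ be the empirical law of the first $m$ successors of $x$. In this section and Appendix C,

$$L=\lceil C_0\log(2kH/(\epsilon\delta))\rceil,\qquad n=\lceil C_1kHL^3/\epsilon^2\rceil,$$

where the absolute constants $C_1$ and then $C_0$ are chosen large enough. In particular, $\log_2(3n)\le L$. Planning uses $V(s)=\max_aQ(s,a)$ and

$$Q(x)=R(x)+\begin{cases}\widehat PV(x),&x\text{ not flagged},\\ \min\{\widehat PV(x),\ P_{\bar m}V(x)+\sqrt{L/\bar m}\},&x\text{ flagged}.\end{cases}\tag{7}$$

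**Algorithm 2** FLAG$(\widehat M)$

```
1: m(x) ← 0 and A(x) ← 0 for all x. No pair is flagged.
2: for at most 2kL rounds, and until n episodes have been processed, do
3:     Compute V and a greedy π by Eq. (7). Run π for ⌈n/(kL)⌉ episodes.
4:     Process the episodes in order. For each transition (x, s'):
5:         store s' and increment m(x);
6:         if x is not flagged, add (P̂V)(x) − V(s') to A(x), and
           flag x if A(x) > ξ m(x) + sqrt(L m(x)).
7:     Once an episode flags a pair, or brings the count of a flagged pair
       to a power of two, discard the later episodes of this round.
8: One more round: run each policy used so far ⌈800L/ε²⌉ times and
   return the empirically best.
```

**Theorem 3.** *Algorithm 2 uses at most $2kL+1$ rounds and $\tilde O(kH/\epsilon^2)$ episodes. With probability at least $1-\delta$, its output has value at least $\underline v-\epsilon$.*

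The proof is in Appendix C.

## 7 Fewer rounds do not suffice

The following lower bound allows the learner to know all of $\widehat M$ from the start and to perform unlimited computation.

**Theorem 4.** *Let $d\ge0$ and $b,\ell,w,k,N\ge1$ be integers. Put $r=\lceil\log_2(100(N+1)k)\rceil$ and $D=b^d\lceil w\ell/r\rceil$. Suppose that*

$$H\ge\ell+db+2,\qquad k\ge w(\ell+d+1)(16d^2r^2b)^d,\tag{8}$$

*where the last factor is one if $d=0$. Then there are a model $\widehat M$ and a distribution over environments $M$ with the following properties.*

1. *Every $M$ differs from $\widehat M$ in at most $k$ pairs, and has $\underline v=v_M^\star=1$ and $\Lambda^\star\le H+b^d(\ell+d+1)$. If $d=0$, it also has $v_{\rm pen}=1$.*
2. *Any learner limited to $N$ episodes and $D-2$ rounds returns, with probability at least $0.99$, a policy of value at most $1-1/(2w)$.*

*Proof sketch.* In the basic puzzle, the learner must guess a string of $w\ell$ bits, and an episode reveals at most the position of the first mistake. A round therefore uncovers only about $r$ new bits. A larger puzzle has $b$ successive gates. The password of each gate is encoded in the outcomes of smaller puzzles, which become accessible only at that gate. Each level of nesting multiplies both the duration and the footprint by about $b$, and an error-correcting code keeps the value gap from shrinking. The full proof is in Appendix D. □

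Appendix E chooses the parameters to obtain the following consequences.

**Corollary 1.** *Let $\epsilon\le1/4$. Consider a learner with $N$ episodes and $T$ rounds that succeeds with probability at least $2/3$ on every instance with at most $k$ wrong pairs. Let $r$ be as in Theorem 4.*

*(a) Fix an integer $d\ge1$, and let $H\ge8d$ and $2H\le\Lambda\le H^{d+1}$. Even if success is required only when $\Lambda^\star\le\Lambda$,*

$$T+2=\Omega_d\big(\min\{k,\Lambda/\epsilon\}/r^{2d+1}\big).$$

*(b) Let $H\ge3$. Even if the benchmark is lowered to $v_{\rm pen}$,*

$$T+2=\Omega\big(\min\{k,H/\epsilon\}/r\big).$$

*(c) Suppose $N\le(kH/\epsilon)^\kappa$ for a constant $\kappa\ge1$. For every $H\ge5$ there is a $k$ for which*

$$T+2=\Omega_\kappa\Big(\frac{2^{H/2}}{\epsilon H\log(H/\epsilon)}\Big).$$

For polynomial $N$, the factor $r$ is logarithmic. Part (a) then matches Theorem 1. Part (b), together with Theorems 2 and 3, shows that competing with $v_{\rm pen}$ takes $\tilde\Theta(\min\{k,H/\epsilon\})$ rounds.

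## 8 Conclusions and discussions

We have studied how often a learner with an imperfect model must return to the real environment. There are three findings.

1. Errors can be repaired in parallel. For fixed $H$, $\epsilon$ and $\delta$, it suffices to use $O(\log 2k)$ rounds and $\tilde O(k)$ episodes.
2. Accuracy costs rounds. Even at horizon three, $\tilde\Omega(\min\{k,1/\epsilon\})$ rounds are necessary.
3. Competing with policies that pass through wrong pairs can take exponentially more rounds than competing with policies that avoid them.

Related work and the remaining gaps are as follows.

- The closest work is Jiang (2018), from which we take the model of error and both benchmarks. Feng, Yin, and Yang (2019) and Wagenmaker et al. (2024) assume that the simulator is close to reality at every pair. Qu et al. (2024) exploit a small shifted region, but their cost of locating it depends on the size of the MDP.
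- When the sample size may depend on $|\mathcal S|$ and $|\mathcal A|$, $O(H+\log\log N)$ rounds give near-optimal regret (Zhang et al. 2022). Huang et al. (2022) obtain $O(H)$ deployments in linear MDPs under a reachability condition. Both papers prove lower bounds by limiting the progress made in one round, and Appendix D follows that pattern. The dependence on $1/\epsilon$ and the nested construction are specific to our setting.
- Several ingredients are borrowed. Replaying observations from queues appears in Joulani, György, and Szepesvári (2013) and Mandel et al. (2016). Our caps are a form of optimistic Q-learning (Jin et al. 2018). Doubling visit counts is standard (Jaksch, Ortner, and Auer 2010), and Appendix C adapts the profile counting of Zhang et al. (2024). The footprint resembles coverability (Xie et al. 2023), with a maximum over models in place of a maximum over policies.
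- We do not claim that the episode bounds are optimal. Algorithm 1 relearns its caps in every round, and it is open whether its round bound can be combined with a $1/\epsilon^2$ sample rate.
- For unrestricted footprints, the worst-case dependence on the horizon lies between $2^{H/2}$ and $2^H$, up to polynomial factors. We have not determined the exponent.

## References

Feng, F.; Yin, W.; and Yang, L. F. 2019. How does an approximate model help in reinforcement learning? arXiv:1912.02986.

Huang, J.; Chen, J.; Zhao, L.; Qin, T.; Jiang, N.; and Liu, T.-Y. 2022. Towards deployment-efficient reinforcement learning: Lower bound and optimality. In *ICLR*.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30(2).

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

Jiang, N. 2018. PAC reinforcement learning with an imperfect model. In *AAAI*.

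Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. I. 2018. Is Q-learning provably efficient? In *NeurIPS*.

Joulani, P.; György, A.; and Szepesvári, C. 2013. Online learning under delayed feedback. In *ICML*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2016. Offline evaluation of online reinforcement learning algorithms. In *AAAI*.

Qu, C.; Shi, L.; Panaganti, K.; You, P.; and Wierman, A. 2024. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.

Wagenmaker, A.; Huang, K.; Ke, L.; Boots, B.; Jamieson, K.; and Gupta, A. 2024. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254.

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.

Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. In *COLT*.

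Zhang, Z.; Jiang, Y.; Zhou, Y.; and Ji, X. 2022. Near-optimal regret bounds for multi-batch reinforcement learning. In *NeurIPS*.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* After the $j$-th round in which $x$ is closed, $g(x)\ge2^{j-1}n_0$. Closing it once more requires at least that many visits within one round, and a round supplies at most $B$. The number of such rounds is therefore at most $2+\log_2(B/n_0)\le J$. □

*Proof of Lemma 2.* We have $0\le V_i\le V^\star_{\widehat M}$, so $R(x)+V_i(s')\in[0,1]$. Within a round, the caps decrease and the closed set grows. Hence $V_i$ is pointwise nonincreasing within a round.

Fix a round and a pair $x$. Let $Z_1,Z_2,\dots$ be the quantities $R(x)+V_i(s')$ used in its updates during that round, and let $y_1,y_2,\dots$ be their conditional means. After $j$ updates,

$$u(x)=(1-\alpha)^j+\sum_{l\le j}w_lZ_l,\qquad w_l=\alpha(1-\alpha)^{j-l},\qquad\sum_lw_l^2\le\alpha.$$

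Set $Z_l-y_l=0$ for updates that never occur. By Azuma's inequality, $\sum_lw_l(Z_l-y_l)\ge-\theta$ except with probability $e^{-2\theta^2/\alpha}\le e^{-L}$. Take a union bound over $j\le B$ and over the at most $nH$ positions of a pair's first visit in a round. On the resulting event, $u(x)+\theta\ge\min\{1,y_1,\dots,y_j\}$ at all times.

By monotonicity, every $y_l$ that precedes plan $i$ in its round is at least $R(x)+\min\{PV_i(x),\widehat PV_i(x)\}$. The initial cap, one, is also at least this quantity, and therefore so is the cap used in plan $i$. Let $X=\{x\in\mathcal X:PV_i(x)<\widehat PV_i(x)\}$. For every $x\notin C_i$,

$$Q_i(x)\ge R(x)+\min\{PV_i(x),\widehat PV_i(x)\}\ge R(x)+\widehat P_XV_i(x)-\xi.$$

Since $V_i\ge0$, backward induction shows that $V_i(\mu)+H\xi$ is at least the expected reward that $\sigma$ collects in $\widehat M_X$ before meeting $C_i$. That reward is at least $v_X^\sigma-\sum_{x\in C_i}\eta_X^\sigma(x)$, which proves the lemma. □

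## B Proof of Lemma 3

Fix a pair $x$. At the start of round $t$, let $g_t$ be its number of visits, $G_t$ its number of genuine visits, and $S_t$ the total number of tokens ever placed in $\mathcal D_x$.

Consider a rehearsal $i$ after the one that first visits $x$, and put $p=\eta_M^{\pi_i}(x)$. Let $I_i$ indicate a genuine visit to $x$. Let $K_i\sim\mathrm{Bin}(8,p)$ count the tokens that the real episodes of $\pi_i$ contribute to $\mathcal D_x$. These two variables are independent given the past. By Eq. (3),

$$\mathbb E[e^{I_i-K_i/4}\mid\text{past}]\le\exp\big((e-1)p-8(1-e^{-1/4})p\big)\le1.$$

By Ville's inequality for nonnegative supermartingales, all partial sums of $I_i-K_i/4$ are at most $L$, except with probability $e^{-L}$. Account for the first visit and take a union bound over its $nH$ possible positions. Then, for every pair and every $t$,

$$4G_t\le S_t+4(L+1)\le S_t+n_0.\tag{9}$$

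Suppose that some rehearsal is aborted at $x$, and let $t$ be the last round in which this happens. At that abort, earlier visits have used $n_0$ model draws and all $S_t$ tokens. Hence

$$S_t+n_0<g(x)\le\max\{n_0,2g_t\}.$$

The maximum must equal $2g_t$, and Eq. (9) gives $G_t<g_t/2$. All aborts at $x$ occur by the end of round $t$, so there are at most $2g_t<4(g_t-G_t)$ of them.

Summing over $x$, the number of aborts is at most four times the number of visits that are not genuine. Such visits occur only in the $U$ rehearsals with an unfaithful draw, and each of these has at most $H-1$. □

## C Proof of Theorem 3

The resource bounds follow from the pseudocode. Whether an episode is discarded depends only on episodes already processed. The processed episodes therefore have the law of a sequential run that applies Eq. (7) before every episode. We analyze $n$ episodes of that run, with plans $Q_i,V_i,\pi_i$. We may assume that the successors of each wrong pair are read in order from an independent i.i.d. list.

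**Only wrong pairs are flagged.** At a correct pair, each increment of $A(x)$ has conditional mean at most $\xi$ and lies in an interval of length one. Apply Azuma's inequality, with a union bound over $nH$ first visits and $n$ counts. No correct pair is flagged, except with probability $n^2He^{-L}$.

On this event, Line 7 is triggered at most $k(1+\log_2n)\le kL$ times. At most $kL$ other rounds are needed to process $n$ episodes, so the limit on Line 2 does not cut the run short.

**Optimism.** By Hoeffding's inequality, $P_m\underline V(x)+\sqrt{L/m}\ge P\underline V(x)$ for all wrong $x$ and all powers of two $m\le n$, except with probability $kLe^{-L}$. Backward induction in Eq. (7) then gives $V_i\ge\underline V$. By Fact 1, $V_i(\mu)\ge\underline v$.

**Estimation error.** A *schedule* records, for every wrong pair, the episode at which it is flagged and the episodes at which its count reaches $1,2,4,\dots$, with "never" allowed. At most $(n+1)^{k(L+1)}$ schedules can occur.

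Fix a schedule, and define $V_1,\dots,V_n$ from it and the lists through Eq. (7). On level $h+1$, these functions depend only on lists at levels greater than $h$. For a power of two $m\le n$ and $x\in\mathcal X$, put

$$W_{x,m}=m\max_i\big((P_m-P)V_i(x)\big)^2.$$

For a fixed function $f$ with values in $[0,1]$, Hoeffding's inequality gives $\mathbb P[m((P_m-P)f(x))^2>z]\le2e^{-2z}$. Integrating gives $\mathbb E\exp(m((P_m-P)f(x))^2)\le3$.

Reveal the lists one at a time, deepest first. Each $e^{W_{x,m}}$ then has conditional mean at most $3n$, so $\mathbb E\exp(\sum_xW_{x,m})\le(3n)^k$. Apply Markov's inequality and a union bound over schedules and $m$. Except with probability $Le^{-L}$, the actual run satisfies, for all $m$,

$$\sum_{x\in\mathcal X}W_{x,m}\le k\log(3n)+k(L+1)\log(n+1)+L=O(kL^2).\tag{10}$$

**Value.** Give each processed transition the residual $\rho=Q_i(x)-R(x)-V_i(s')$. Telescoping and Azuma's inequality give

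$$\sum_i\big(V_i(\mu)-v_M^{\pi_i}\big)\le\sum\rho+\sqrt{2nL}.$$

The residuals fall into three groups.

1. At correct pairs they sum to at most $\xi Hn+\sqrt{HnL}$, by Azuma's inequality.
2. At a wrong pair, up to and including the visit that flags it, they sum to $A(x)\le\xi m(x)+\sqrt{Lm(x)}+1$. Over all wrong pairs this is at most $\xi Hn+\sqrt{kHnL}+k$.
3. At a flagged pair,
$$\rho\le(P_{\bar m}-P)V_i(x)+\sqrt{L/\bar m}+\big(PV_i(x)-V_i(s')\big).$$
The last terms sum to at most $\sqrt{HnL}$, by Azuma's inequality. A pair is visited at most $m$ times while $\bar m=m$. By Cauchy–Schwarz and Eq. (10), the other terms sum to at most
$$\Big(2Hn\sum_m\sum_{x\in\mathcal X}(W_{x,m}+L)\Big)^{1/2}=O\big(\sqrt{kHnL^3}\big).$$

The constants here do not depend on $C_0$ or $C_1$. For large $C_1$, therefore,

$$\frac1n\sum_iv_M^{\pi_i}\ge\underline v-2\xi H-O\big(\sqrt{kHL^3/n}\big)\ge\underline v-\epsilon/2.$$

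Line 8 loses at most $\epsilon/20$ against the best of these policies, except with probability $4kLe^{-L}$. For large $C_0$, the failure probabilities sum to at most $\delta$. □

## D Full proof of Theorem 4

**Construction.** Every level has a winning state and a losing state, each leading to its counterpart on the next level. The only reward is one, paid at the winning state of level $H$. At all other states, any action not described below leads to the losing state in both $M$ and $\widehat M$.

The remaining states are arranged in *puzzles*. In $M$, each puzzle is either *live* or *dead*. All secrets below are independent and uniform.

A *puzzle of depth 0* has a root with actions $a\in\{0,1\}^{w\ell}$, and one checkpoint state for every nonempty binary string of length at most $w\ell$. A checkpoint has one action that continues the episode.

- In $\widehat M$, action $a$ draws $j$ uniformly from $\{1,\dots,w\}$. The episode passes through the checkpoints $a_{1:i}$ for $i=j\ell,j\ell-1,\dots,(j-1)\ell+1$, and then enters the winning state.
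- In $M$, there is a secret $z\in\{0,1\}^{w\ell}$. Each checkpoint $(z_{1:i-1},1-z_i)$ is *blocked*, meaning that it leads to the losing state. If the puzzle is dead, the root action $z$ also leads to the losing state.

Every $a\ne z$ has exactly one blocked prefix, which ends at its first disagreement with $z$.

If $d\ge1$, fix a prime $q\in[2dr,4dr]$. A *puzzle of depth $p\ge1$* has $b$ gate states on consecutive levels, and its root is the first gate. Each gate owns $q^2$ puzzles of depth $p-1$, indexed by $\mathbb F_q^2$ and rooted one level below it. The actions at a gate are the $q^r$ polynomials over $\mathbb F_q$ of degree less than $r$.

- In $\widehat M$, action $f$ moves to the root of puzzle $(y,f(y))$ for a uniform $y\in\mathbb F_q$.
- In $M$, each gate has a secret polynomial $z$, and its puzzle $(y,y')$ is live exactly when $y'=z(y)$. At gates $1,\dots,b-1$, action $z$ leads to the next gate. At gate $b$, it leads to the losing state if the enclosing puzzle is dead, and is unchanged otherwise. All other actions are unchanged.

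The initial state is the root of a live puzzle of depth $d$. Roots of depth 0 lie on levels at most $1+db$, so the construction fits within the horizon by Eq. (8).

**Property 1.** Every changed pair has total variation error one, and so is wrong. The maximum number $k_p$ of changed pairs in a puzzle of depth $p$ satisfies $k_0\le w\ell+1$ and $k_p\le b(1+q^2k_{p-1})$. Hence $k_d\le(bq^2)^d(w\ell+1+d)\le k$.

Consider the policy that plays every secret and continues at every checkpoint. At a gate of a live puzzle, in any $\widehat M_X$, it moves either to the next gate or to a live subpuzzle. In a live puzzle of depth 0 it meets no wrong pair and wins. Thus $\underline v=v_M^\star=1$, and $v_{\rm pen}=1$ if $d=0$.

Let $\lambda_p$ be this policy's footprint inside a live puzzle of depth $p$ when it starts at the root. Each gate enters each of its $q$ live subpuzzles with probability at most $1/q$. Therefore $\lambda_0=\ell+1$ and $\lambda_p\le b(1+\lambda_{p-1})$. The winning states add at most $H$, so $\Lambda^\star\le H+b^d(\ell+d+1)$.

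**The value gap.** The *final secret* of a puzzle is that of its last gate, or that of its root at depth 0. Put $\gamma_0=1/w$ and $\gamma_p=(1-1/(2d))\gamma_{p-1}$. We claim that, in $M$, a policy started at a root of depth $p$ loses with probability at least $\gamma_p$, unless the puzzle is live and the policy plays its final secret.

At depth 0 this follows from the construction. At greater depth, a policy that plays all $b$ secrets of a dead puzzle loses. In the remaining cases, it reaches a gate where it plays some $f\ne z$. These polynomials agree at fewer than $r\le q/(2d)$ points, so it enters a dead subpuzzle with probability at least $1-1/(2d)$. The claim follows by induction, and $\gamma_d\ge1/(2w)$.

**Dates.** Let $D_p=b^p\lceil w\ell/r\rceil$. Split each secret string into $D_0$ consecutive blocks of $r$ bits, where the last block may be shorter. Call these blocks and the secret polynomials *keys*. The recursion for $k_p$ shows that there are at most $k$ keys.

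We assign a *start* to every puzzle and a *date* to every key. The outermost puzzle starts at 0. Consider a puzzle with start $\tau$.

- At depth 0, block $j$ has date $\tau+j$.
- At depth $p\ge1$, the subpuzzles of gate $j$ start at $\tau+(j-1)D_{p-1}$, and the secret of gate $j$ has date $\tau+jD_{p-1}$.

Two facts follow from these definitions.

(i) Whether a subpuzzle is live is determined by a key with the same date as that subpuzzle's last key.

(ii) To enter a puzzle with start $\tau>0$ in $M$, an episode must play a gate secret of date $\tau$. For a subpuzzle of gate $j\ge2$, this is the secret of gate $j-1$. For $j=1$, apply the same statement to the enclosing puzzle.

Give a blocked checkpoint the date of the block containing its last bit. Give a changed root or gate action the date of the last key in its secret. Let $M_t$ keep the changes of date at most $t$ and agree with $\widehat M$ elsewhere. By (i), $M_t$ depends only on keys of date at most $t$.

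Call a policy *lucky at time $t$* if its action at some gate or depth-0 root matches a key of date at least $t$ belonging to that state. Blocks shorter than $r$ bits do not count.

We claim that a policy that is not lucky at time $t\ge1$ meets no change of date greater than $t$ in $M$. This is immediate at gates. By (ii), any depth-0 puzzle that it enters has start $\tau<t$. If that puzzle contains a change of date greater than $t$, then $\tau<t<\tau+D_0$, so the puzzle has a full block of date $t$. The policy's action misses this block. The action is therefore not the secret, and its unique blocked prefix has date at most $t$. This proves the claim.

**Property 2.** Pad the interaction with empty rounds, and regard the output as the only policy of round $D-1$. Consider an auxiliary run in which round $t$ is answered using $M_t$. In that run, the policies of round $t$ are independent of all keys of date at least $t$. Each is lucky at time $t$ with conditional probability at most $k2^{-r}$. Hence the probability that any policy is lucky in its round is at most $(N+1)k2^{-r}\le0.01$.

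Couple the auxiliary and real runs by using the same randomness. If no policy is lucky, the claim shows by induction on rounds that the two runs coincide. The output then misses the final secret of the outermost puzzle. Indeed, for $d\ge1$ that secret has date $D$, and for $d=0$ it contains a full block of date $D-1$. The output therefore has value at most $1-1/(2w)$. □

The proof also allows the learner to explore with randomized or history-dependent policies. The gates and roots form a tree, so once a policy's internal randomness is fixed, it determines one action at each of them.

## E Proof of Corollary 1

In each part we take $w\le1/(4\epsilon)$, so the gap $1/(2w)$ exceeds $\epsilon$. Theorem 4 then gives $T+2>D\ge w\ell b^d/r$.

*(a)* Consider positive integers $w,\ell,b$ that satisfy the second inequality of Eq. (8) and

$$w\le\frac1{4\epsilon},\qquad\ell\le\frac H2,\qquad b\le\frac H{4d},\qquad b^d(\ell+d+1)\le\frac\Lambda2.$$

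These conditions imply the first inequality of Eq. (8) and $\Lambda^\star\le\Lambda$. If $(1,1,1)$ is infeasible, then $k=O_d(r^{2d})$ and the claim is trivial. Otherwise choose a coordinatewise maximal feasible triple. Increasing one coordinate by one multiplies each constrained product by at most $2^d$.

If some such increase violates the constraint involving $k$, then $w\ell b^d=\Omega_d(k/r^{2d})$. If none does, then $w\ge1/(8\epsilon)$. In that case either an increase violates the constraint involving $\Lambda$, or both $\ell$ and $b$ are $\Omega_d(H)$. Since $\Lambda\le H^{d+1}$, both alternatives give $w\ell b^d=\Omega_d(\Lambda/\epsilon)$.

*(b)* The case $k=1$ is trivial. Otherwise take $d=0$ and a maximal pair $(w,\ell)$ subject to $w\le1/(4\epsilon)$, $\ell\le H-2$ and $w(\ell+1)\le k$. The same argument gives $w\ell=\Omega(\min\{k,H/\epsilon\})$.

*(c)* Take $b=2$, $\ell=1$, $d=\lfloor(H-3)/2\rfloor$, $w=\lfloor1/(4\epsilon)\rfloor$ and $k=\lceil(H/\epsilon)^{CH}\rceil$. Then $r=O(\kappa CH\log(H/\epsilon))$. The lower bound on $k$ required by Eq. (8) is at most $O(\kappa C)^H(H/\epsilon)^{4H}$. This is at most $k$ once $C$ is large enough in terms of $\kappa$. Finally, $D\ge2^dw/r$ gives the stated bound. □
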